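# The Dimension Limit of Joint Variable Screening in Accelerated Failure Time Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Joint screening aims to retain active covariates even when they are marginally unrelated to survival. We determine how large the dimension $p$ can be for this to be possible, and how many covariates must then be kept. We consider the accelerated failure time model with sub-Gaussian elliptical covariates, bounded signal variance, and independent censoring with a failure probability bounded away from zero. At most $s\ge4$ coefficients are nonzero, each is at least $b$ in magnitude, and the unknown covariance matrix has smallest eigenvalue at least $\lambda\le1/2$. Put $a=b\sqrt\lambda$, and let $s,b,\lambda$ be of the order of powers of the sample size $n$, with $sa^2\le1$, $a\to0$ and $na^2\to\infty$. We prove that the boundary for sure screening is $\log p\asymp n\max(a^2,a/s)$. Below it, the minimax fraction of covariates retained is $\exp\{-\Theta(na^2)\}$. Above it, no procedure improves asymptotically on a coin toss. Exact selection stops at $\log p\asymp na^2$, so when $sa\to0$ there is a range in which screening is possible and selection is not. The boundary is attained by an exhaustive search, and to within a factor $\lambda$ in polynomial time. No moment condition on the errors is needed.

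*Key words and phrases:* Debiasing, Gehan score, minimax lower bound, sure screening, survival data, ultrahigh-dimensional covariates.

## 1. Introduction

Gene expression studies with survival endpoints record many thousands of covariates on a few hundred patients, many of whom are still alive when follow-up ends. A screening step is commonly used to shorten the list of covariates before a model is fitted. Such a step is useful only if it keeps every relevant covariate and also removes most of the others. This paper asks when both can be done.

Let $T$ be the survival time, $C\in(0,\infty]$ the censoring time, $\Delta=I(T\le C)$, and $X\in\mathbb R^p$ the covariate vector. We observe $n$ independent copies of $(T\wedge C,\Delta,X)$, with $p\ge n\ge8$. The accelerated failure time (AFT) model is

$$Y=\log T=X^{\mathsf T}\beta_\star+\varepsilon,\tag{1.1}$$

where $X$, $\varepsilon$ and $C$ are independent. The active set is $\mathcal M_\star=\{j:\beta_{\star j}\ne0\}$.

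A procedure $\widehat{\mathcal M}$ is *sure at level* $\alpha$ if $P(\mathcal M_\star\subset\widehat{\mathcal M})\ge1-\alpha$. Its *retained fraction* is $E|\widehat{\mathcal M}\setminus\mathcal M_\star|/p$. The trivial benchmark is a coin toss that keeps all covariates with probability $1-\alpha$ and none otherwise. It is sure at level $\alpha$, with retained fraction at most $1-\alpha$.

Marginal methods (Fan and Lv, 2008; Gorst-Rasmussen and Scheike, 2013; Song et al., 2014) require each active covariate to be marginally associated with the outcome. To avoid this requirement, Fang and Xu (2020) applied the least squares projection of Wang and Leng (2016) to inverse probability weighted responses. They assume that the smallest nonzero coefficient, the sparsity and the condition number are of orders $n^{-\kappa}$, $n^\nu$ and $n^\tau$. Their Theorem 1 asserts sure screening with no upper limit on $p$. Their Theorem 2 asserts that active and inactive covariates are separated under a condition that includes

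$$\log p=o\big(\min\{n^{1-5\tau-2\kappa-\nu}/\log n,\ n^{1/4-\tau-\kappa/2}\}\big).\tag{1.2}$$

We replace these statements with matching upper and lower bounds. Suppose that the smallest eigenvalue is of order $n^{-\tau}$, that $0<2\kappa+\tau<1$ and $\nu\le2\kappa+\tau$, and put

$$\zeta=\max\{1-2\kappa-\tau,\ 1-\kappa-\nu-\tau/2\}.\tag{1.3}$$

Under the assumptions of Section 3, and when the sparsity bound is at least four, Corollary 1 gives three regimes.

| Dimension | What is possible |
|---|---|
| $\log p\ll n^{1-2\kappa-\tau}$ | Exact selection |
| $n^{1-2\kappa-\tau}\ll\log p\ll n^{\zeta}$ | Sure screening with retained fraction $\exp\{-\Theta(n^{1-2\kappa-\tau})\}$, but not exact selection |
| $\log p\gg n^\zeta$ | Nothing better than the coin toss |

These limits are attained by an exhaustive search. A polynomial-time version reaches the two dimension limits with their exponents lowered by $\tau$, and is therefore optimal when $\tau=0$. For example, take $\kappa=0.4$ and $\tau=\nu=0$. Condition (1.2) requires $\log p\ll n^{0.05}$. We obtain exact selection up to $n^{0.2}$ and sure screening up to $n^{0.6}$, and neither exponent can be raised.

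The first regime has close precedents without censoring. These include the information-theoretic limits of Wainwright (2009), the multistage methods of Zhang (2013) and Fan et al. (2018), and the single-index results of Neykov, Liu, and Cai (2016). Our contribution lies mainly in the other two regimes. Below the selection boundary, Ji and Jin (2012) studied Hamming risk for sparse correlation matrices, and Jeng and Chen (2019) studied control of the false negative proportion. Zhu (2026) gave a list-size lower bound in continuous-time regression.

The closest work concerns inference on one coefficient of an uncensored linear model with unknown covariance. There, the debiased lasso (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) has error $n^{-1/2}+s\log p/n$, and Cai and Guo (2017) proved this rate optimal for confidence intervals. We show that the same rate governs whether screening is possible at all, and we find the dependence on the smallest eigenvalue. Censoring makes our working linear model misspecified. For such single-index models, Eftekhari, Banerjee, and Ritov (2021) require the inverse covariance matrix to be known or sparse. We require neither.

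Section 2 describes the method, and Section 3 gives its screening properties. Section 4 contains the lower bounds, and Section 5 concludes. The proofs are in the Supplementary Material that follows.

## 2. The Balanced Screening Method

The method takes a lower bound $b$ on the nonzero coefficients and a lower bound $\lambda$ on the eigenvalues of $\Sigma=\mathrm{Cov}(X)$. It has two versions.

- The *convex version* runs in polynomial time. For it, set $\chi=\lambda$ and $k=1$.
- The *subset version* uses an exhaustive search and a sparsity bound $s$. For it, set $\chi=1$ and $k=2s$.

With constants $c_0,c_1,K_1$ specified in the proofs, define

$$a=b\sqrt\lambda,\quad\gamma=c_0b/2,\quad\ell=\max(\log p,\ c_1\chi na^2),\quad N=\lfloor n/4\rfloor,\quad\rho=K_1\sqrt{k\ell/N}.$$

Form $2N$ disjoint pairs of subjects. For a pair, with the second subject marked by a prime, let

$$D=(X-X')/\sqrt2,\qquad W=\mathrm{sign}(Y-Y')\,I\{Y\wedge Y'\le\log(C\wedge C')\}.\tag{2.1}$$

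Thus $W$ is the score of Gehan (1965). It equals $1$ if the first subject is known to have outlived the second, $-1$ in the reverse case, and $0$ otherwise. We estimate $\theta=\Sigma^{-1}E(DW)$, which Lemma 1 shows to be a positive multiple of $\beta_\star$.

Let $\mathbf D$ and $\mathbf W$ collect the first $N$ pairs, and write

$$Q(t)=\|\mathbf W-\mathbf Dt\|_2^2/(2N),\qquad\|t\|_N=\|\mathbf Dt\|_2/\sqrt N.$$

**Strong signals: $\log p\le c_1\chi na^2$.** The convex version uses the multistage relaxation of Zhang (2013). Starting from $A_0=\emptyset$, it computes

$$\theta^{(m)}\in\arg\min_t\Big\{Q(t)+\frac{\lambda\gamma}{32}\sum_{j\notin A_{m-1}}|t_j|\Big\},\qquad A_m=\{j:|\theta^{(m)}_j|>\gamma\},\tag{2.2}$$

for $m=1,\dots,\lceil\log p\rceil+1$, and $\widetilde\theta$ is the last iterate. In the subset version, $\widetilde\theta$ minimizes $Q(t)+\lambda\gamma^2\|t\|_0/32$ subject to $\|t\|_0\le s$.

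**Weak signals: $\log p>c_1\chi na^2$.** We first compute a pilot estimator $\widehat\theta$ and a finite set $\mathcal A$ of directions.

- In the convex version, $\widehat\theta$ minimizes $Q(t)+2\rho\|t\|_1$, and $\mathcal A=\{e_1,\dots,e_p\}$ is the standard basis.
- In the subset version, $\widehat\theta$ minimizes $Q(t)$ subject to $\|t\|_0\le s$. For each set $J$ of $2s$ coordinates, take a $1/2$-net, with at most $5^{2s}$ points, of the $\|\cdot\|_N$ unit ball of vectors supported on $J$. Then $\mathcal A$ is the union of these nets.

The remaining pairs $(D_i^*,W_i^*)$, $i=1,\dots,N$, are used to correct the pilot. Fix $j$, set $G_0=0$ and $\eta=\rho\sqrt\lambda$, and compute recursively

$$w_i=\frac{\sum_{v\in\mathcal A}\sinh(\eta v^{\mathsf T}G_{i-1})\,v}{\sum_{v\in\mathcal A}\cosh(\eta v^{\mathsf T}G_{i-1})},\qquad u_i=\frac{-w_i^{\mathsf T}D_i^*}{\sqrt\lambda\,(\|w_i\|_N+\rho)},\qquad G_i=G_{i-1}+u_iD_i^*-e_j.\tag{2.3}$$

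The corrected estimator is

$$\widetilde\theta_j=\widehat\theta_j+\frac1N\sum_{i=1}^Nu_i(W_i^*-\widehat\theta^{\mathsf T}D_i^*).\tag{2.4}$$

In both cases, the selected set is $\widehat{\mathcal M}=\{j:|\widetilde\theta_j|\ge\gamma\}$.

Each weight $u_i$ is linear in $D_i^*$, with a coefficient vector determined by the past. The noise in (2.4) is therefore a martingale, although the regression of $W$ on $D$ is nonlinear. Predictable weights were used for adaptively collected data by Deshpande, Javanmard, and Mehrabi (2019). Rule (2.3) steers the imbalance $G_i$ toward zero without estimating $\Sigma^{-1}$. It is an instance of Blackwell's (1956) approachability strategy with an exponential potential (Cesa-Bianchi and Lugosi, 2006).

## 3. The Sure Screening Properties

Fix $M\ge1$ and $\delta\in(0,1]$. Throughout, $c$ and $K$ denote positive constants that depend only on $(M,\delta)$. We make three assumptions.

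**B1.** $X=\Sigma^{1/2}Z$, where $\max_j\Sigma_{jj}\le1$ and $\lambda_{\min}(\Sigma)\ge\lambda$. The vector $Z$ is spherically symmetric with identity covariance. Its first coordinate has a density bounded by $M$, and $E\exp(tZ_1)\le\exp(M^2t^2/2)$ for all $t$.

**B2.** $s_n=|\mathcal M_\star|\le s$, $|\beta_{\star j}|\ge b$ for $j\in\mathcal M_\star$, and $\mathrm{Var}(X^{\mathsf T}\beta_\star)\le M^2$. The integer $s\ge1$ satisfies $sa^2\le1$.

**B3.** $P(\Delta=1)\ge\delta$, and some interval of length $M$ contains $\varepsilon$ with probability at least $1-\delta/2$.

**Remark 1:** These assumptions cover the setting of Fang and Xu (2020), with errors independent of the covariates.

- Their A1 places every $\|Z_i\|_2^2/p$ in a fixed interval $[1/m_1,m_1]$, outside an event of probability $e^{-M_1n}$. Conditioning on this keeps the observations independent and spherical. It gives B1 after a constant rescaling, with $\lambda\asymp n^{-\tau}$ by their A3.
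- Their A4 and A5 give B3 and the variance bound in B2.
- Since $\lambda s_nb^2\le\mathrm{Var}(X^{\mathsf T}\beta_\star)$, the inequality $sa^2\le1$ holds with $s=s_n\geq1$ once $b$ is divided by $M$.

**Remark 2:** We do not assume error moments, an atom in the censoring distribution, or a bound on $\lambda_{\max}(\Sigma)$. In particular, equicorrelated designs are covered, although their condition number is of order $p$.

The first result gives sure screening together with a bound on the size of the selected set.

**Theorem 1.** *There are constants $c_0,c_1,K_1$, depending only on $(M,\delta)$, with the following property. Under B1–B3, if*

$$\log p\le c_1\chi\,n\max(a^2,a/s),\tag{3.1}$$

*then either version of the method satisfies*

$$P(\mathcal M_\star\not\subset\widehat{\mathcal M})\le K\big(se^{-cna^2}+e^{-\ell}\big),\qquad\frac{E|\widehat{\mathcal M}\setminus\mathcal M_\star|}{p}\le K\big(e^{-cna^2}+e^{-2\ell}\big).$$

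For smaller $p$, the active and inactive covariates are separated.

**Theorem 2.** *Under B1–B3, with the same constants, if $\log p\le c_1\chi na^2$, then*

$$P\Big(\min_{j\in\mathcal M_\star}|\widetilde\theta_j|>\gamma>\max_{j\notin\mathcal M_\star}|\widetilde\theta_j|\Big)\ge1-K\exp(-2c_1\chi na^2).$$

*On this event, the $d$ largest $|\widetilde\theta_j|$ include all active covariates, for every $d\ge s_n$.*

Theorem 2 thus replaces (1.2) by $\log p\le cn^{1-2\kappa-2\tau}$ for the convex version, and by $\log p\le cn^{1-2\kappa-\tau}$ for the subset version.

## 4. The Limits of Joint Screening

Fix any censoring distribution, possibly $C=\infty$. Let $\mathcal G$ be the class of models (1.1) such that:

- $X\sim N(0,\Sigma)$, with unit variances and all eigenvalues in $[\lambda,2]$;
- $\varepsilon\sim N(0,\sigma^2)$, with $2/3\le\sigma^2\le1$;
- B2 holds with $M=2$.

**Theorem 3.** *Let $\lambda\le1/2$, $4\le s\le p$, $a\le1/8$ and $sa^2\le1$. Let $\widehat{\mathcal M}$ be any procedure, possibly randomized, that is sure at level $\alpha$ throughout $\mathcal G$. Let $\varphi$ be its largest retained fraction over $\mathcal G$.*

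*(a) $\varphi\ge\frac12(1-\alpha)^2e^{-8na^2}$.*

*(b) If $p\ge s^3$ and $\log p\ge240\,n\max(a^2,a/s)$, then $\varphi\ge1-\alpha-2p^{-1/12}$.*

*(c) $\varphi\ge1-\alpha-s/p-2e^{4na^2}/\sqrt s$.*

*The bounds in (a) and (b) hold at a single model with $\beta_\star=0$.*

Part (a) matches the exponent $na^2$ in Theorem 1, and part (b) matches (3.1) with $\chi=1$. Theorem 1 also needs $na^2$ to exceed a multiple of $\log s$. Part (c) shows that this is necessary when $s$ is large.

For the next result, fix $\alpha,\delta\in(0,1)$, and fix $M\ge2$ large enough that standard normal errors satisfy the interval condition in B3. Let $\varphi_n$ be the minimax retained fraction over the models satisfying B1–B3, among procedures that are sure at level $\alpha$ for all these models.

**Corollary 1.** *Let $b\asymp n^{-\kappa}$, $\lambda\asymp n^{-\tau}$ and $s\asymp n^\nu$, with $\lambda\le1/2$, $s\ge4$, $sa^2\le1$ and $0<2\kappa+\tau<1$. Define $\zeta$ by (1.3).*

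*(i) If $\log p=o(n^\zeta)$, then $-\log\varphi_n\asymp n^{1-2\kappa-\tau}$.*

*(ii) If $\log p/n^\zeta\to\infty$, then $\varphi_n\to1-\alpha$.*

*(iii) Uniformly consistent selection of $\mathcal M_\star$ is possible if $\log p=o(n^{1-2\kappa-\tau})$. If $\log p/n^{1-2\kappa-\tau}\to\infty$, it is impossible, and for large $n$ no procedure that keeps at most $n$ covariates is sure at level $\alpha$.*

**Remark 3:** Theorem 3(b) shows that the absence of a limit on $p$ in Theorem 1 of Fang and Xu (2020) cannot be maintained. Take $\lambda=1/2$, $s=4$, $b=n^{-1/4}$, $\log p\asymp n$, and censoring as in their A4. In the null model of Theorem 3, the covariates are then independent standard normal variables.

Their estimator is $\widehat\beta=\mathbf X^{\mathsf T}(\mathbf X\mathbf X^{\mathsf T})^{-1}\widehat{\mathbf Y}$. The Kaplan–Meier weights are bounded by the reciprocal of the proportion of subjects still at risk at the largest censoring time. Hence $\|\widehat{\mathbf Y}\|_2^2=O_P(n)$ and $\|\widehat\beta\|_2^2=O_P(n/p)$. At their threshold $\gamma_n$, at most $\|\widehat\beta\|_2^2/\gamma_n^2=o_P(p)$ covariates are kept.

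By (b), for large $n$ the method must therefore miss an active covariate with probability above $1/2$ under some model in $\mathcal G$, whose condition number is at most four. Strictly speaking, these Gaussian models violate the centering requirement in their A2, since the weighted error has mean $E\{\varepsilon I(T\le C_{\max})\}<0$. The same is true of the example in their Remark 1. Without censoring, the argument contradicts Theorem 1 of Wang and Leng (2016) as stated.

## 5. Discussion

Dropping the marginal association condition has a definite price. When $\log p$ exceeds a large multiple of $n\max(a^2,a/s)$, a few undetectable covariates can cancel the marginal effect of an active one, which then looks like noise. Below that order, screening remains possible even where selection is not. Independent censoring with a fixed failure probability changes only the constants.

The results have three limitations. First, the convex version falls short of the boundary by a factor $\lambda$, and we do not know whether this is necessary for polynomial-time methods. Second, its correction step costs $O(n^2p^2)$ operations, compared with $O(n^2p)$ for the projection estimator. Third, the tuning uses $b$, $\lambda$ and conservative constants, and we have not studied it numerically.

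## Supplementary Material

### S1. Preliminaries

Write $S=\mathcal M_\star$, $\|t\|_\Sigma^2=t^{\mathsf T}\Sigma t$, $\widetilde Z=\Sigma^{-1/2}D$ and $\xi=W-\theta^{\mathsf T}D$. The vector $\widetilde Z$ is spherical and isotropic, and it satisfies the moment generating function bound in B1.

Since $\theta^{\mathsf T}D$ is the linear projection of $W$, we have $E(D\xi)=0$ and $\|\theta\|_\Sigma\le1$. Hence $\xi$ has sub-Gaussian norm at most $K$. Rotating the whitened covariates of both subjects shows that

$$(O\widetilde Z,W)\overset d=(\widetilde Z,W)\quad\text{for every orthogonal }O\text{ that fixes }\Sigma^{1/2}\beta_\star.\tag{S.1}$$

The constant $c_1$ is chosen last, and no constant $K$ depends on it. Condition (3.1), $sa^2\le1$ and $n\le8N$ give

$$s\ell\le8c_1\chi N.\tag{S.2}$$

We use four standard facts.

**F1.** The unit ball of an $m$-dimensional Euclidean space has a $1/2$-net of at most $5^m$ points. The ball lies in twice the absolutely convex hull of that net.

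**F2** (Bernstein's inequality). The average of $N$ martingale differences with conditional sub-exponential norms at most $L$ exceeds $x$ in absolute value with probability at most $2\exp\{-cN\min(x^2/L^2,x/L)\}$. A product of two sub-Gaussian variables is sub-exponential.

**F3.** If $U$ is uniform on the unit sphere of $\mathbb R^m$, then $E\exp(x^{\mathsf T}U)\le\exp\{\|x\|_2^2/(2m)\}$.

**F4** (Liaw et al., 2017, Theorem 1.4). Let $\mathbf Z$ have $N$ independent isotropic rows with sub-Gaussian norm at most $L$. Let $\mathcal T$ be a bounded set with Gaussian width $w(\mathcal T)$. With probability at least $1-e^{-x^2}$,

$$\sup_{t\in\mathcal T}\big|\|\mathbf Zt\|_2-\sqrt N\|t\|_2\big|\le K_0L^2\Big\{w(\mathcal T)+x\sup_{t\in\mathcal T}\|t\|_2\Big\},$$

where $K_0$ is an absolute constant.

The proportionality in the next lemma goes back to Brillinger (1982) and Li and Duan (1989). We also need a uniform lower bound on the factor.

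**Lemma 1.** *Under B1–B3, $\theta=c_\star\beta_\star$ with $c_\star\ge c_0:=2^{-15}\delta^4M^{-3}$. In particular, $|\theta_j|\ge2\gamma$ on $S$, and $\theta_j=0$ off $S$.*

*Proof.* By (S.1), $E(\widetilde ZW)$ is a multiple of $\Sigma^{1/2}\beta_\star$, so $\theta=c_\star\beta_\star$. We may assume $\beta_\star\ne0$. Put $V=X^{\mathsf T}\beta_\star$, $\sigma_V^2=\mathrm{Var}(V)$ and $R=V-V'$. Then $c_\star=E(RW)/(\sqrt2\sigma_V^2)$.

Given $(C,C')$, we have $W=\phi(Y,Y')$ with $\phi(y,y')=\mathrm{sign}\{\psi(y)-\psi(y')\}$. Here $\psi(y)=y$ for $y\le\log(C\wedge C')$, and $\psi(y)=\log(C\wedge C')+1$ otherwise. Thus $\phi$ is antisymmetric and nondecreasing in its first argument. If $R>0$, then

$$\phi(V+\varepsilon,V'+\varepsilon')+\phi(V+\varepsilon',V'+\varepsilon)\ge\phi(V'+\varepsilon,V'+\varepsilon')+\phi(V'+\varepsilon',V'+\varepsilon)=0.$$

The inequality is reversed if $R<0$. Exchanging $\varepsilon$ and $\varepsilon'$ therefore gives $E\{RW\,I(|\varepsilon-\varepsilon'|\ge|R|)\}\ge0$. On the complementary event, $RW\ge|R|\Delta\Delta'$. Hence

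$$E(RW)\ge E\{|R|\,\Delta\Delta'\,I(|\varepsilon-\varepsilon'|<|R|)\}.\tag{S.3}$$

Let $\omega=\delta\sigma_V/(16M)$. By B1, $\sup_xP(|V'-x|<\omega)\le\delta/8$. Cover the interval in B3 by at most $2M/\omega$ disjoint half-open intervals $I_m$ of length $\omega$. Put $q_m=P(\Delta=1,\varepsilon\in I_m)$, so that $\sum_mq_m\ge\delta/2$.

Call $m$ good if $q_m\ge(\delta/4)P(\varepsilon\in I_m)$. The good $q_m$ sum to at least $\delta/4$. For good $m$, the independence of $V'$, $\varepsilon'$ and the first subject gives

$$P(\Delta=\Delta'=1,\ \varepsilon,\varepsilon'\in I_m,\ |R|\ge\omega)\ge q_m^2-q_mP(\varepsilon'\in I_m)\,\delta/8\ge q_m^2/2.$$

By the Cauchy–Schwarz inequality, these probabilities sum to at least $\delta^2\omega/(64M)$. Now (S.3) gives $E(RW)\ge\delta^2\omega^2/(64M)=2^{-14}\delta^4M^{-3}\sigma_V^2$. ∎

Let $\mathcal K$ be the convex hull of $\{t:\|t\|_0\le k,\ \|t\|_\Sigma\le1\}$, and let $g=\mathbf D^{\mathsf T}(\mathbf W-\mathbf D\theta)/N$.

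**Lemma 2.** *Assume (3.1). There is $K_1\ge1$ such that the following event $\mathcal E$ has probability at least $1-Ke^{-2\ell}$:*

$$\sup_{t\in2\mathcal K}\big|\|t\|_N-\|t\|_\Sigma\big|\le\rho,\qquad\sup_{t\in\mathcal K}|t^{\mathsf T}g|\le\rho.$$

*Proof.* By F1, $\mathcal K$ lies in twice the absolutely convex hull of at most $(5p)^k\le e^{3k\ell}$ fixed vectors with $\|t\|_\Sigma\le1$. So $2\Sigma^{1/2}\mathcal K$ has Gaussian width at most $K\sqrt{k\ell}$ and radius at most two. The first bound follows from F4 with $x^2=2\ell$. The second follows from F2 and a union bound over the same vectors, since $k\ell\le N$ by (S.2). ∎

For small $c_1$, (S.2) gives $4\rho\sqrt s\le\sqrt\lambda/2$ in the convex version and $\rho\le1/2$ in the subset version. In the convex version, $\mathcal K$ contains the unit $\ell_1$ ball. Therefore, on $\mathcal E$,

$$\text{convex version:}\quad\|h\|_N\ge\sqrt\lambda\,\|h\|_2/2\quad\text{if }\|h\|_1\le4\sqrt s\,\|h\|_2;\tag{S.4}$$

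$$\text{subset version:}\quad\|h\|_N\ge\|h\|_\Sigma/2\quad\text{if }\|h\|_0\le2s.\tag{S.5}$$

In both versions, it follows that $\mathcal A\subset2\mathcal K$ on $\mathcal E$. Also, $|\mathcal A|\le e^{3k\ell}$.

Let $\theta^\circ$ minimize $Q$ over vectors supported on $S$; it is almost surely unique. Put $r=\mathbf W-\mathbf D\theta^\circ$ and $g^\circ=\mathbf D^{\mathsf T}r/N$.

**Lemma 3.** *Suppose that $\log p\le c_1\chi na^2$. With probability at least $1-Ke^{-2\ell}$:*

*(a) $|\theta_j^\circ|\ge3\gamma/2$ for all $j\in S$;*

*(b) $|h^{\mathsf T}g^\circ|\le K\sqrt{|\mathrm{supp}(h)\setminus S|\,\ell/N}\ \|h\|_\Sigma$ for all $h\in\mathbb R^p$.*

*Proof.* Let $L=\{\Sigma^{1/2}t:\mathrm{supp}(t)\subset S\}$, and let $\Pi$ be the orthogonal projection onto $L$.

(a) Assume $s_n\ge1$, and put $z=\Sigma^{1/2}(\theta^\circ-\theta)\in L$. Apply F4, and F1 with F2, to the unit ball of $L$. With probability at least $1-Ke^{-2\ell}$, every $t$ supported on $S$ satisfies

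$$\|t\|_N\ge\|t\|_\Sigma/2,\qquad|t^{\mathsf T}g|\le K\sqrt{(s_n+\ell)/N}\,\|t\|_\Sigma.$$

Since $\|\theta^\circ-\theta\|_N^2=(\theta^\circ-\theta)^{\mathsf T}g$, we get $\|z\|_2\le K\sqrt{(s_n+\ell)/N}$.

Write $z=\vartheta\,\Sigma^{1/2}\theta+z_\perp$, with $z_\perp$ orthogonal to $\Sigma^{1/2}\theta$. Then

$$\theta_j^\circ=(1+\vartheta)\theta_j+e_j^{\mathsf T}\Sigma^{-1/2}z_\perp.$$

By (S.1) and the equivariance of least squares, $z_\perp$ is spherically distributed in a subspace of dimension $s_n-1$. So F3 gives, with probability at least $1-2pe^{-3\ell}$,

$$\max_j|e_j^{\mathsf T}\Sigma^{-1/2}z_\perp|\le\lambda^{-1/2}\|z\|_2\min\big(1,\sqrt{12\ell/s_n}\big)\le K\sqrt{\ell/(N\lambda)}.$$

Moreover, $\|\theta\|_\Sigma\ge2\gamma\sqrt{\lambda s_n}$, so $|\vartheta|\le K\gamma^{-1}\sqrt{\ell/(N\lambda)}$. Here $\ell/(N\lambda)\le8c_1b^2$. For small $c_1$, we therefore have $|\vartheta|\le1/8$, and the last display is at most $\gamma/4$. Since $|\theta_j|\ge2\gamma$ on $S$, (a) follows.

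(b) Put $y=N^{-1}\sum_{i\le N}r_i\widetilde Z_i$. The normal equations give $\Pi y=0$, so

$$h^{\mathsf T}g^\circ=\{(I-\Pi)\Sigma^{1/2}h\}^{\mathsf T}y.$$

Condition on $(\Pi\widetilde Z_i,\|(I-\Pi)\widetilde Z_i\|_2,W_i)_{i\le N}$. This fixes $r$, and $\|r\|_2^2\le N$. By (S.1), the directions of the vectors $(I-\Pi)\widetilde Z_i$ are independent and uniform in $L^\perp$, whose dimension is at least $p/2$.

By F1 and B1, $\max_i\|(I-\Pi)\widetilde Z_i\|_2^2\le Kp$, except with probability $Ne^{-p}\le e^{-2\ell}$. When this bound holds, F3 shows that $x^{\mathsf T}y$ is conditionally sub-Gaussian with variance proxy $K/N$, for every unit vector $x\in L^\perp$.

If $\mathrm{supp}(h)\setminus S=F$, then $(I-\Pi)\Sigma^{1/2}h$ has norm at most $\|h\|_\Sigma$. It lies in a fixed subspace of dimension at most $|F|$. The nets of these subspaces for all $F$ of size $f$ contain at most $e^{3f\ell}$ points. At each point, $|x^{\mathsf T}y|\le K\sqrt{f\ell/N}$ fails with probability at most $2e^{-6f\ell}$. Summing over $f\ge1$ proves (b). ∎

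**Lemma 4.** *Assume (3.1), and condition on the first $N$ pairs lying in $\mathcal E$. For each $j$, the recursion (2.3) satisfies*

$$P\Big(\max_{v\in\mathcal A}\frac{|v^{\mathsf T}G_N|}{N}>\frac{K\rho}{\sqrt\lambda}\Big)\le e^{-2\ell},\qquad P\Big(\Big|\frac1N\sum_{i=1}^Nu_i\xi_i^*\Big|\ge\frac\gamma2\Big)\le2e^{-cna^2},$$

*where $\xi_i^*=W_i^*-\theta^{\mathsf T}D_i^*$.*

*Proof.* Let $E_{i-1}$ denote expectation given everything before the $i$th starred pair. Since $|\sinh|\le\cosh$, we have $w_i\in2\mathcal K$. With $x=\|w_i\|_\Sigma$, the event $\mathcal E$ gives

$$x\le\|w_i\|_N+\rho\le x+2\rho.$$

Thus $u_i=m_i^{\mathsf T}D_i^*$ for a predictable vector $m_i$ with $\|m_i\|_\Sigma\le\lambda^{-1/2}$. Because $E(D\xi)=0$, the variables $u_i\xi_i^*$ are martingale differences. Their conditional sub-exponential norms are at most $K/\sqrt\lambda$. As $\gamma\sqrt\lambda=c_0a/2\le1$, F2 proves the second inequality.

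For the first inequality, use $|e_j^{\mathsf T}w_i|\le x/\sqrt\lambda$ and $x^2/(x+2\rho)\ge x-2\rho$ to obtain

$$E_{i-1}\{w_i^{\mathsf T}(u_iD_i^*-e_j)\}=\frac{-x^2}{\sqrt\lambda(\|w_i\|_N+\rho)}-e_j^{\mathsf T}w_i\le\frac{2\rho}{\sqrt\lambda}.\tag{S.6}$$

Let $\Phi_i=\sum_{v\in\mathcal A}\cosh(\eta v^{\mathsf T}G_i)$ and $y_v=\eta v^{\mathsf T}(u_iD_i^*-e_j)$. Since $\|v\|_\Sigma\le2$, the variable $y_v$ has conditional sub-exponential norm at most $K\rho$. By (S.2), $\rho$ is small when $c_1$ is small, and then $E_{i-1}(y_v^2e^{|y_v|})\le K\rho^2$.

Taylor's theorem gives $\cosh(t+y)\le\cosh t+y\sinh t+y^2e^{|y|}\cosh t$. Summing over $v$ and using (S.6),

$$E_{i-1}\Phi_i\le\Phi_{i-1}\big[1+\eta E_{i-1}\{w_i^{\mathsf T}(u_iD_i^*-e_j)\}+K\rho^2\big]\le\Phi_{i-1}(1+K\rho^2).$$

Now $\Phi_0\le e^{3k\ell}$ and $N\rho^2\ge k\ell$. By Markov's inequality, $\log(2\Phi_N)\le KN\rho^2$ with probability at least $1-e^{-2\ell}$. The claim follows from $\eta\max_v|v^{\mathsf T}G_N|\le\log(2\Phi_N)$. ∎

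### S2. Proofs of Theorems 1 and 2

**Proof of Theorem 2.** Here $\ell=c_1\chi na^2$. We work on $\mathcal E$ and the event of Lemma 3. By Lemma 3(a), it suffices to show that $\widetilde\theta=\theta^\circ$. For every $h$,

$$Q(\theta^\circ+h)-Q(\theta^\circ)=\|h\|_N^2/2-h^{\mathsf T}g^\circ.$$

*Convex version.* Let $\mu=\lambda\gamma/32$. We have $g_S^\circ=0$. For small $c_1$, Lemma 3(b) gives $\|g^\circ\|_\infty\le K\sqrt{8c_1}\,\lambda b\le\mu/2$.

Let $f_m=|A_m\triangle S|$, so that $f_0\le s$. Suppose that $f_{m-1}\le s$, and put $A=A_{m-1}$ and $h=\theta^{(m)}-\theta^\circ$. Comparing the objective in (2.2) at $\theta^{(m)}$ and $\theta^\circ$ gives

$$\tfrac12\|h\|_N^2+\tfrac\mu2\|h_{(S\cup A)^c}\|_1\le\mu\|h_{A\triangle S}\|_1\le\mu\sqrt{f_{m-1}}\,\|h\|_2.$$

Since $|S\cup A|\le2s$, this implies $\|h\|_1\le4\sqrt s\,\|h\|_2$. By (S.4),

$$\|h\|_2\le8\mu\sqrt{f_{m-1}}/\lambda=\gamma\sqrt{f_{m-1}}/4.$$

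Each $j\in A_m\triangle S$ has $|h_j|\ge\gamma/2$, so $f_m\le f_{m-1}/4$. Hence $f_m=0$ for $m=\lceil\log p\rceil$, and the next step has $h=0$.

*Subset version.* Let $t$ have support $S'$ with $|S'|\le s$. Put $h=t-\theta^\circ$, $f=|S'\setminus S|$ and $f'=|S\setminus S'|$. By (S.5) and Lemma 3,

$$Q(t)-Q(\theta^\circ)\ge\frac{\|h\|_\Sigma^2}{8}-K\sqrt{\frac{f\ell}{N}}\,\|h\|_\Sigma\ge\frac{\|h\|_\Sigma^2}{16}-\frac{4K^2f\ell}{N}\ge\frac{\lambda\gamma^2f'}{16}-\frac{4K^2f\ell}{N}.$$

The penalty changes by $\lambda\gamma^2(f-f')/32$. For small $c_1$, we have $4K^2\ell/N<\lambda\gamma^2/32$. So the penalized objective is strictly larger at $t$ than at $\theta^\circ$, unless $S'=S$. Thus $\widetilde\theta=\theta^\circ$. ∎

**Proof of Theorem 1.** It suffices to show that, for every $j$,

$$P(j\in\widehat{\mathcal M}\triangle S)\le K(e^{-cna^2}+e^{-2\ell}),\tag{S.7}$$

and then to sum over $S$ and over its complement. For strong signals, (S.7) follows from Theorem 2.

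For weak signals, (3.1) gives $\ell=\log p\le c_1\chi na/s$. Work on $\mathcal E$, and put $h=\widehat\theta-\theta$. Equations (2.3) and (2.4) give the identity

$$\widetilde\theta_j-\theta_j=\frac1N\sum_{i=1}^Nu_i\xi_i^*-\frac{h^{\mathsf T}G_N}{N}.\tag{S.8}$$

In the convex version, $\|g\|_\infty\le\rho$, and the optimality of $\widehat\theta$ gives

$$\|h\|_N^2/2+\rho\|h_{S^c}\|_1\le3\rho\|h_S\|_1.$$

By (S.4), $\|h\|_2\le24\rho\sqrt s/\lambda$ and $\|h\|_1\le96\rho s/\lambda$. Therefore

$$|h^{\mathsf T}G_N|\le(96\rho s/\lambda)\max_{v\in\mathcal A}|v^{\mathsf T}G_N|.$$

In the subset version, $h$ is $2s$-sparse, and $\|h\|_N^2/2\le h^{\mathsf T}g\le\rho\|h\|_\Sigma\le2\rho\|h\|_N$. So $\|h\|_N\le4\rho$, and F1 gives

$$|h^{\mathsf T}G_N|\le8\rho\max_{v\in\mathcal A}|v^{\mathsf T}G_N|.$$

In either version, Lemma 4 shows that, outside an event of probability $e^{-2\ell}$,

$$\frac{|h^{\mathsf T}G_N|}{N}\le\frac{Ks\ell}{N\chi\sqrt\lambda}\le8Kc_1b\le\frac\gamma2$$

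for small $c_1$. By (S.8) and the second part of Lemma 4, $P(|\widetilde\theta_j-\theta_j|\ge\gamma)$ is at most the right side of (S.7). When $|\widetilde\theta_j-\theta_j|<\gamma$, Lemma 1 shows that covariate $j$ is classified correctly. ∎

### S3. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Independent censoring can be simulated from uncensored data, so we may assume that $Y$ is observed.

Let $q=\lfloor p/2\rfloor$. Let $U\in\mathbb R^q$ be centered Gaussian, with unit variances and covariance eigenvalues in $[1/2,3/2]$. Let $F\sim N(0,I_q)$ be independent of $(U,Y)$. Define

$$X_{2l-1}=\sqrt{1-\lambda}\,F_l+\sqrt\lambda\,U_l,\qquad X_{2l}=\sqrt{1-\lambda}\,F_l-\sqrt\lambda\,U_l.$$

If $p$ is odd, add one independent standard normal covariate.

The first $2q$ covariates are an orthogonal transform of $(\sqrt{2(1-\lambda)}F,\sqrt{2\lambda}U)$. Hence $X$ has unit variances and covariance eigenvalues in $[\lambda,2]$. A regression coefficient of magnitude at least $2a$ on $U_l$ corresponds to coefficients of magnitude at least $b$ on $X_{2l-1}$ and $X_{2l}$.

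Let $\mathcal R$ be the set of $l$ for which both of these covariates are retained. Let $P_0$ be the model in which $(U,Y)\sim N(0,I_{q+1})$.

*(a)* Let $P_l$ have $U\sim N(0,I_q)$ and $Y=2aU_l+\varepsilon$, with $\varepsilon\sim N(0,1)$. Then

$$E_0(dP_l/dP_0)^2=\{E\exp(4a^2U_l^2)\}^n=(1-8a^2)^{-n/2}\le e^{8na^2}.\tag{S.9}$$

By the Cauchy–Schwarz inequality,

$$(1-\alpha)^2\le P_l(l\in\mathcal R)^2\le e^{8na^2}P_0(l\in\mathcal R).$$

Summing over $l$ proves (a).

*(b)* We adapt the spurious correlation construction of Ren et al. (2015) and Cai and Guo (2017). Let

$$m=\min\{\lfloor s/2\rfloor-1,\ \lfloor1/(2a)\rfloor\}\ge1.$$

Then $a/m\le5\max(a^2,a/s)$.

Fix $j\le q$. For a set $A\subset\{1,\dots,q\}\setminus\{j\}$ of size $m$, put $V_A=m^{-1/2}\sum_{l\in A}U_l$. Let $P_{j,A}$ be the centered Gaussian model in which the coordinates of $(U,Y)$ have unit variances and are uncorrelated, except that

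$$\mathrm{Cov}(U_j,U_l)=\mathrm{Cov}(Y,U_l)=\sqrt{2a/m},\qquad l\in A.$$

The covariance matrix of $(U,Y)$ is positive definite because $4a<1$. That of $U$ has eigenvalues in $[1-\sqrt{2a},1+\sqrt{2a}]\subset[1/2,3/2]$. Direct calculation gives

$$E(Y\mid U)=\frac{-2aU_j+\sqrt{2a}\,V_A}{1-2a},\qquad\mathrm{Var}(Y\mid U)=1-\frac{2a}{1-2a}\ge\frac23.$$

Since $m\le1/(2a)$, all $m+1$ nonzero coefficients have magnitude at least $2a$. Thus $P_{j,A}\in\mathcal G$, and $P_{j,A}(j\in\mathcal R)\ge1-\alpha$.

The model $P_{j,A}$ differs from $P_0$ only in that the standard normal variables $B=(U_j+Y)/\sqrt2$ and $V_A$ have correlation $2\sqrt a$. By Mehler's formula, the likelihood ratio for one observation is

$$\sum_{i\ge0}(2\sqrt a)^iH_i(B)H_i(V_A),$$

where the $H_i$ are the orthonormal Hermite polynomials. Under $P_0$, we have $\mathrm{Corr}(V_A,V_{A'})=|A\cap A'|/m$. The likelihood ratios $L_A$ of the whole sample therefore satisfy

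$$E_0(L_AL_{A'})=(1-4a|A\cap A'|/m)^{-n}\le e^{t|A\cap A'|},\qquad t=\frac{8na}{m}\le\frac{\log p}{6}.$$

Let $\bar P_j$ be the uniform mixture of the $P_{j,A}$ over $A$. For independent uniform $A$ and $A'$, the overlap is hypergeometric. Its moment generating function is at most that of a binomial variable with parameters $m$ and $m/(q-1)$ (Hoeffding, 1963, Theorem 4). Using $m^2\le p^{2/3}/4$ and $q-1\ge p/4$, we obtain

$$1+\chi^2(\bar P_j,P_0)\le\exp\{m^2e^t/(q-1)\}\le\exp(p^{-1/6}).$$

The total variation distance between $\bar P_j$ and $P_0$ is thus at most $p^{-1/12}$. Hence $P_0(j\in\mathcal R)\ge1-\alpha-p^{-1/12}$ for every $j$. Summing over $j$ and using $2q\ge p-1$ proves (b).

*(c)* Let $m=\lfloor s/2\rfloor$. Draw a uniform subset $A\subset\{1,\dots,q\}$ of size $m-1$, and draw $J$ uniformly from its complement. Take $U\sim N(0,I_q)$ and $\varepsilon\sim N(0,1)$. Define two joint laws of $(A,J)$ and the data:

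$$P:\ Y=2a\sum_{l\in A\cup\{J\}}U_l+\varepsilon,\qquad P':\ Y=2a\sum_{l\in A}U_l+\varepsilon.$$

Given $(A,J)$, both models are in $\mathcal G$, because $4ma^2\le2$. Let $\mathcal H=\{A\subset\mathcal R,\ J\notin\mathcal R\}$.

Under $P$, given $A\cup\{J\}$ and the data, $J$ is uniform on $A\cup\{J\}$. The event $\mathcal H$ requires $J$ to be the only missed element, so $P(\mathcal H)\le1/m$. As in (S.9), $E_P(dP'/dP)^2\le e^{8na^2}$. Therefore $P'(\mathcal H)\le e^{4na^2}/\sqrt m$. Since $P'(A\not\subset\mathcal R)\le\alpha$,

$$P'(J\in\mathcal R)\ge1-\alpha-e^{4na^2}/\sqrt m.$$

Under $P'$, the index $J$ is independent of the data given $A$. Hence $\varphi\ge2(q-m+1)P'(J\in\mathcal R)/p$. Finally, $2(q-m+1)\ge p-s$ and $m\ge s/4$, which proves (c). ∎

**Proof of Corollary 1.** We have $na^2\asymp n^{1-2\kappa-\tau}$ and $n\max(a^2,a/s)\asymp n^\zeta$. For large $n$, $a\le1/8$ and $s\le a^{-2}\le n$. The class $\mathcal G$ with $C=\infty$ satisfies B1–B3.

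(i) By Theorem 1, the subset version is sure at level $\alpha$ for large $n$. Since $\ell\ge c_1na^2$, its retained fraction is at most $Ke^{-cna^2}$. Theorem 3(a) gives the matching lower bound.

(ii) Here $p\ge s^3$ for large $n$, so Theorem 3(b) gives $\liminf\varphi_n\ge1-\alpha$. The coin toss gives $\varphi_n\le1-\alpha$.

(iii) The positive statement is Theorem 2. A procedure that keeps at most $n$ covariates has retained fraction at most $n/p$. This contradicts Theorem 3(a) when $\log p/(na^2)\to\infty$. A uniformly consistent selector would yield such a procedure, by returning the empty set whenever it selects more than $s$ covariates. ∎

## References

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6**, 1–8.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 97–114. Wadsworth.

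Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* **45**, 615–646.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Deshpande, Y., Javanmard, A. and Mehrabi, M. (2019). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.

Eftekhari, H., Banerjee, M. and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. *J. Mach. Learn. Res.* **22**.

Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.* **46**, 814–841.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Statist. Soc. B* **70**, 849–911.

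Fang, Y. and Xu, J. (2020). Joint variable screening in accelerated failure time models. *Statistica Sinica*. doi:10.5705/ss.202017.0373.

Gehan, E. A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. *Biometrika* **52**, 203–223.

Gorst-Rasmussen, A. and Scheike, T. (2013). Independent screening for single-index hazard rate models with ultrahigh dimensional features. *J. R. Statist. Soc. B* **75**, 217–245.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869–2909.

Jeng, X. J. and Chen, X. (2019). Variable selection via adaptive false negative control in linear regression. arXiv:1804.07416.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* **40**, 73–103.

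Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17**, 1009–1052.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897.

Neykov, M., Liu, J. S. and Cai, T. (2016). L1-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *J. Mach. Learn. Res.* **17**.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* **43**, 991–1026.

Song, R., Lu, W., Ma, S. and Jeng, X. J. (2014). Censored rank independence screening for high-dimensional survival data. *Biometrika* **101**, 799–814.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* **55**, 5728–5741.

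Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. *J. R. Statist. Soc. B* **78**, 589–611.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Statist. Soc. B* **76**, 217–242.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**, 2277–2293.

Zhu, H. (2026). Ultra-high-dimensional spot support screening in continuous-time regression. arXiv:2608.08582.
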